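# A Short Proof of the Null Limit Theorem for Specification Tests of Continuous Treatment Effect Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Linton and Zhang test parametric dose-response models with a residual process weighted by maximum entropy weights. We give a short proof of their main theorem: the uniform linear expansion of this process under the null hypothesis, its weak convergence, and the limit laws of the Cramér–von Mises and Kolmogorov–Smirnov statistics. An elementary deterministic inequality shows that the vector of entropy weights lies within Euclidean distance $o_P(1)$ of an explicit vector of linear weights. This removes the nonlinearity from all weighted averages at once, so the dual problem need not be analysed. The only nonelementary tools are the standard bracketing theorems for an ordinary empirical process.

## 1 Introduction

In an observational study, the dose of a treatment usually depends on characteristics that also affect the outcome. When these characteristics are observed, the dependence can be removed by weighting. One widely used method chooses the weights of largest entropy that balance a list of moments (Hainmueller, 2012; Chan et al., 2016). Ai et al. (2021) developed it for continuous treatments, with a list that grows with the sample size.

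Huang, Linton and Zhang (2022), henceforth HLZ, combined these weights with the integrated moment tests of Bierens (1982) and Stute (1997). Their main result, Theorem 1, gives the null limit of the resulting specification tests. It is difficult for two reasons: the weights solve a nonlinear problem of growing dimension, and their effect must be found uniformly over a family of possibly discontinuous functions.

The existing theory of these weights works with the dual problem. Ai et al. (2021) introduce a population Lagrange multiplier and bound its approximation error. They then derive uniform and mean square rates for the estimated weights, and finally expand around that multiplier. For a binary treatment, Lu and Song (2026) obtain a uniform expansion by extending the decomposition of Hirano et al. (2003). More direct treatments exist for least squares weights, which have a closed form (Ai et al., 2026; Han and Ding, 2026), but they concern different estimators.

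We work with the primal problem. Solving one linear system gives weights $\widetilde\pi_i$ that satisfy the balancing equations exactly and the optimality condition approximately. Convexity then forces the entropy weights $\widehat\pi_i$ to satisfy

$$\sum_{i=1}^N(\widehat\pi_i-\widetilde\pi_i)^2=o_P(1).$$

The sum is not divided by $N$. By the Cauchy–Schwarz inequality, we may therefore replace $\widehat\pi_i$ by $\widetilde\pi_i$ in every weighted average, with error $o_P(N^{-1/2})$. No population multiplier, preliminary consistency argument or approximation rate for the outcome regression is needed.

Several ideas come from earlier work. Deville and Särndal (1992) showed that calibration and regression estimators are asymptotically equivalent when the number of constraints is fixed. The orthogonality behind our inequality is that of information projections (Csiszár, 1975). The linear weights are handled by the projection argument for series estimators (Newey, 1994; Han and Ding, 2026), made uniform by ordinary chaining. The estimated parameter is handled as in Pakes and Pollard (1989). Our contribution is the dimension-free comparison of the two weight vectors and the short proof that it permits.

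Section 2 describes the model and Section 3 defines the statistics. Section 4 states the theorem and treats the average and quantile models. Appendix A analyses the weights, and Appendix B deduces the theorem.

## 2 Basic framework

Let $T$ be a continuously distributed treatment with support $\mathcal T\subset\mathbb R$, and let $X$ be a covariate vector with support $\mathcal X$. Write $Y^*(t)$ for the potential outcome at dose $t$, and $Y=Y^*(T)$. We observe independent copies $Z_1,\dots,Z_N$ of $Z=(T,X,Y)$. Given a residual function $m$ and a model $g(t;\theta)$ with $\theta\in\Theta\subset\mathbb R^p$, the null hypothesis is

$$H_0:\quad \text{for some }\theta^*\in\Theta,\quad \mathbb E[m\{Y^*(t);g(t;\theta^*)\}]=0\ \text{ for all }t\in\mathcal T.$$

**Assumption 1** (Unconfoundedness). $Y^*(t)\perp T\mid X$ for each $t\in\mathcal T$.

The stabilized weight $\pi_0=f_T(T)/f_{T|X}(T|X)$ turns the joint law of $(T,X)$ into the product of its marginals. Thus

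$$\mathbb E[\pi_0 f(T,X)\mid T]=\int f(T,x)\,dF_X(x),\qquad \mathbb E[\pi_0 f(T,X)\mid X]=\int f(t,X)\,dF_T(t).\tag{2.1}$$

Put $m_\theta=m\{Y;g(T;\theta)\}$ and $\mu_\theta=\mathbb E[m_\theta\mid T,X]$. A subscript $*$ denotes evaluation at $\theta^*$. By Assumption 1, $\int\mu_\theta(t,x)\,dF_X(x)=\mathbb E[m\{Y^*(t);g(t;\theta)\}]$. Hence $H_0$ implies

$$\mathbb E[\pi_0m_*\mid T]=0.\tag{2.2}$$

We write $Pf=\mathbb Ef(Z)$, $\mathbb P_Nf=N^{-1}\sum_if(Z_i)$ and $\mathbb G_N=\sqrt N(\mathbb P_N-P)$. The Euclidean norm (Frobenius, for matrices) is $\|\cdot\|$, and the $L_2(P)$ norm is $\|\cdot\|_2$. Conditional expectations are computed from fixed regular conditional distributions. Outer expectations are used where measurability requires them.

## 3 Test statistic

Let $u=u(T)\in\mathbb R^{K_1}$ and $v=v(X)\in\mathbb R^{K_2}$ be sieve bases whose dimensions depend on $N$. Put $K=K_1K_2$, $b=u\otimes v$ and $b_i=b(T_i,X_i)$. The weights $\widehat\pi=(\widehat\pi_1,\dots,\widehat\pi_N)$ solve

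$$\min_{\pi\in[0,\infty)^N}\ \sum_{i=1}^N\pi_i\log\pi_i\quad\text{subject to}\quad\frac1N\sum_{i=1}^N\pi_ib_i=\mathbb P_Nu\otimes\mathbb P_Nv.\tag{3.1}$$

Lemmas A.1 and A.2 show that, with probability tending to one, the solution exists, is unique, and has the exponential form used by HLZ. If there is no solution, define $\widehat\pi$ arbitrarily. We write $\mathbb P_N(\widehat\pi f)=N^{-1}\sum_i\widehat\pi_if(Z_i)$.

Choose a vector $w_\theta=w(T;\theta)\in\mathbb R^q$ with $q\ge p$, and set

$$M_N(\theta)=\mathbb P_N(\widehat\pi m_\theta w_\theta),\qquad M(\theta)=P(\pi_0m_\theta w_\theta).$$

The estimator $\widehat\theta\in\Theta$ minimizes $\|M_N\|$, up to the tolerance in Assumption 2 below. For a family of weight functions $\mathscr H_t=\mathscr H(T,t)$, the test process and statistics are

$$\widehat J_N(t)=\sqrt N\,\mathbb P_N(\widehat\pi m_{\widehat\theta}\mathscr H_t),\qquad \widehat{CM}_N=\frac1N\sum_{i=1}^N\widehat J_N(T_i)^2,\qquad \widehat{KS}_N=\sup_{t\in\mathcal T}|\widehat J_N(t)|.$$

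## 4 Large sample properties

### 4.1 Asymptotic properties under the null hypothesis

Call a class $\mathcal F$ of measurable functions *polynomial*, with constants $(C,V)$, if:

- it has an envelope $F$ with $\|F\|_2\le C$; and
- for each $\varepsilon\in(0,1]$, it can be split into at most $(C/\varepsilon)^V$ pieces, on each of which the oscillation $\sup_{f,f'}|f-f'|$ is dominated by a function $r$ with $\|r\|_2\le\varepsilon$.

This is a convenient way of saying that its $L_2$ bracketing numbers grow polynomially.

**Assumption 2.** (i) $\Theta$ is compact, and $\theta^*$ is an interior point and the only zero of $M$. (ii) For some $\delta>0$,
$$\|M_N(\widehat\theta)\|\le\inf_{\theta\in\Theta:\,\|\theta-\theta^*\|\le\delta}\|M_N(\theta)\|+o_P(N^{-1/2}).$$

**Assumption 3.** (i) The function $\bar m=\sup_\theta|m_\theta|$ satisfies $P\bar m^{2+\gamma}<\infty$ for some $\gamma>0$. (ii) There are $C<\infty$ and $\beta\in(0,1]$ such that, for all $\theta\in\Theta$ and all small $\delta>0$,
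$$\Big\|\sup_{\|\theta'-\theta\|<\delta}|m_{\theta'}-m_\theta|\Big\|_2\le C\delta^\beta.$$

**Assumption 4.** There is an integrable vector $\dot\mu=\dot\mu(T,X)$ with
$$P|\mu_\theta-\mu_*-\dot\mu^\top(\theta-\theta^*)|=o(\|\theta-\theta^*\|),$$
and $A=P(\pi_0w_*\dot\mu^\top)$ has full column rank.

**Assumption 5.**

(i) $\mathcal T$ and $\mathcal X$ are compact, and $0<\underline\pi\le\pi_0\le\bar\pi<\infty$ on $\mathcal T\times\mathcal X$.

(ii) For some $\alpha>0$ and $\lambda_K\in\mathbb R^K$, $\sup|1+\log\pi_0-\lambda_K^\top b|=O(K^{-\alpha})$.

(iii) The eigenvalues of $P(uu^\top)$ and $P(vv^\top)$ have a positive lower bound independent of $N$.

(iv) With $\zeta=\sup\|u\|\cdot\sup\|v\|$, we have $\zeta K/\sqrt N\to0$ and $\sqrt NK^{-\alpha}\to0$.

**Assumption 6.**

(i) For each square integrable $f(T,X)$, $\inf_\lambda\|f-\lambda^\top b\|_2\to0$ as $N\to\infty$.

(ii) $w(t;\theta)$ is bounded, and Lipschitz in $\theta$ uniformly in $t$.

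(iii) $\mathscr H$ is bounded and jointly measurable, and $\{\mathscr H_t:t\in\mathcal T\}$ is polynomial.

Assumptions 1 and 2 are those of HLZ, together with the identification requirement that they place on $w$. Assumption 3 with $\beta=1$ is their Assumption 5. We do not use their Assumptions 3 and 4(ii).

Assumption 4 holds in their setting, with the pointwise derivative $\dot\mu=\partial_g\mathbb E[m_*\mid T,X]\,\nabla_\theta g(T;\theta^*)$ that appears in their theorem. Indeed, when $\beta=1$ the difference quotients of $\mu_\theta$ are bounded in $L_2$. Fatou's lemma gives $\dot\mu\in L_2$, and uniform integrability gives differentiability in mean. By (B.1) below, $A$ is the Jacobian of $M$, so the rank condition is also theirs.

Assumption 5 collects the conditions on the weights. HLZ list theirs as Assumptions A.1–A.4 in a supplementary file that we have not been able to consult. We therefore take them from the paper that introduced the estimator: they follow from Assumptions 5.1–5.5 and 5.16 in the preprint of Ai et al. (2021). That preprint requires $\zeta K^2/\sqrt N\to0$. We use the weaker rate in (iv), which we recall as the rate in the published article and in the supplement of HLZ.

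Assumption 6 concerns only objects chosen by the researcher. It makes explicit regularity that the main text of HLZ conveys through terminology and examples. Part (i) is the defining property of a sieve and holds for power series and splines. Part (ii) holds for $w=(1,T,\dots,T^{q-1})^\top$, and for $w=\nabla_\theta g$ when the first two $\theta$-derivatives of $g$ are continuous in $(t,\theta)$. Part (iii) holds for all three of their weight functions. The logistic and cosine-sine functions are Lipschitz in $t$. For $\mathbb 1(T\le t)$, cut $\mathcal T$ into $\lceil\varepsilon^{-2}\rceil$ intervals of probability at most $\varepsilon^2$.

With $a(t)=P(\pi_0\mathscr H_t\dot\mu)$, the influence function $\eta$ of HLZ is given by

$$
\begin{aligned}
\phi(Z;t)&=\pi_0\mu_*\mathscr H_t-\mathbb E[\pi_0m_*\mathscr H_t\mid X],\\
\psi(Z;t)&=a(t)^\top(A^\top A)^{-1}A^\top\big\{\pi_0m_*w_*-\pi_0\mu_*w_*+\mathbb E[\pi_0m_*w_*\mid X]\big\},\\
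\eta(Z;t)&=\pi_0m_*\mathscr H_t-\phi(Z;t)-\psi(Z;t).
\end{aligned}
$$

**Theorem 1** (HLZ, Theorem 1). *Let $H_0$ and Assumptions 1–6 hold. Then:*

*(i) $\displaystyle\sup_{t\in\mathcal T}\Big|\widehat J_N(t)-\frac1{\sqrt N}\sum_{i=1}^N\eta(Z_i;t)\Big|=o_P(1)$.*

*(ii) $\widehat J_N$ converges weakly, both in $\ell^\infty(\mathcal T)$ and in $L_2(\mathcal T,dF_T)$, to a centred Gaussian process $J_\infty$ with covariance $\Sigma(t,t')=\mathbb E\{\eta(Z;t)\eta(Z;t')\}$.*

*(iii) $\widehat{CM}_N\to\int J_\infty(t)^2\,dF_T(t)$ in distribution.*

*(iv) $\widehat{KS}_N\to\sup_{t\in\mathcal T}|J_\infty(t)|$ in distribution.*

The proof is in Appendix B. It uses no result of HLZ or of Ai et al. (2021).

### 4.2 Special cases

Suppose that $g$ is bounded, Lipschitz in $\theta$ uniformly in $t$, and differentiable at $\theta^*$.

**Corollary 2.** *Let $H_0$ and Assumptions 1, 2, 5 and 6 hold. The conclusions of Theorem 1 hold in each of the following cases, provided $A$ has full column rank.*

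- *(Average) $m_\theta=Y-g(T;\theta)$ and $\mathbb E|Y|^{2+\gamma}<\infty$ for some $\gamma>0$. Here $\dot\mu=-\nabla_\theta g(T;\theta^*)$.*
- *(Quantile) $m_\theta=\tau-\mathbb 1\{Y<g(T;\theta)\}$, and the density $f_{Y|T,X}$ is bounded and continuous in $y$. Here $\dot\mu=-f_{Y|T,X}\{g(T;\theta^*)\mid T,X\}\nabla_\theta g(T;\theta^*)$.*

*Proof.* In both cases dominated convergence gives Assumption 4. In the average case, Assumption 3 holds with $\beta=1$. In the quantile case, the supremum in Assumption 3(ii) is at most $\mathbb 1\{|Y-g(T;\theta)|\le C\delta\}$, so it holds with $\beta=1/2$. ∎

**Remark 1.** Allowing $\beta<1$, as the preprint of Ai et al. (2021) does, is necessary for quantiles. In that case $|m_\theta-m_*|$ takes only the values 0 and 1, so $\|m_\theta-m_*\|_2^2\ge c\|M(\theta)\|\ge c'\|\theta-\theta^*\|$ near $\theta^*$, with $c,c'>0$. This rules out $\beta=1$.

## Appendix A: Preliminary results

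### A.1 Comparison with linear weights

The first lemma says that a feasible point which nearly satisfies the optimality condition is near the optimum, with constants independent of the dimension. Logarithms of vectors are taken coordinatewise.

**Lemma A.1.** *Let $S$ be a linear subspace of $\mathbb R^N$ and let $\omega\in(0,B]^N$. Then $\sum_i\pi_i\log\pi_i$ has a unique minimizer $\widehat\omega$ on $(\omega+S^\perp)\cap[0,\infty)^N$, and $1+\log\widehat\omega\in S$. If $\varepsilon:=\operatorname{dist}(1+\log\omega,S)<1$, then*
$$\|\widehat\omega-\omega\|\le\frac{B\varepsilon}{1-\varepsilon}.$$

*Proof.* The objective is continuous, coercive and strictly convex, so it has a unique minimizer. No coordinate of $\widehat\omega$ vanishes, since otherwise the derivative from $\widehat\omega$ towards $\omega$ would be $-\infty$. Hence the gradient $1+\log\widehat\omega$ is orthogonal to $S^\perp$, and so lies in $S$.

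Put $d=\widehat\omega-\omega\in S^\perp$. All coordinates of $\omega$ and $\widehat\omega$ lie in $(0,B+\|d\|]$, where the logarithm has slope at least $1/(B+\|d\|)$. Therefore

$$\frac{\|d\|^2}{B+\|d\|}\le\langle d,\log\widehat\omega-\log\omega\rangle=-\langle d,1+\log\omega\rangle\le\varepsilon\|d\|.$$

Rearranging gives the bound. ∎

By Assumption 5(iii), we may normalize $u$ and $v$ so that $P(uu^\top)$ and $P(vv^\top)$ are identity matrices. This changes neither (3.1) nor the span of $b$, and it increases $\zeta$ by at most a constant factor. Then (2.1) gives

$$P(\pi_0bb^\top)=I_K,\qquad \|b\|\le\zeta,\qquad K=P(\pi_0\|b\|^2)\le\zeta^2.$$

Define linear operators, acting coordinatewise on vectors, by

$$Df=\mathbb E[\pi_0f\mid T]+\mathbb E[\pi_0f\mid X]-\mathbb E[\pi_0f\mid T,X],\qquad Lf=\pi_0f+Df.$$

Note that $\|Df\|_2\le3\|\pi_0f\|_2$. Put $\xi=\mathbb G_N(Db)\in\mathbb R^K$.

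**Lemma A.2.** *Let Assumption 5 hold. With probability tending to one, (3.1) has a unique solution, and its constraint is also satisfied by $\widetilde\pi_i=\pi_0(T_i,X_i)(1+\lambda^\top b_i)$ for a unique $\lambda\in\mathbb R^K$. Moreover,*

$$\|\lambda\|=O_P(\sqrt{K/N}),\qquad\|\sqrt N\lambda-\xi\|=o_P(1),\qquad\|\widehat\pi-\widetilde\pi\|=o_P(1).$$

*Proof.* Let $\Gamma=\mathbb P_N(\pi_0bb^\top)$. The constraint on $\widetilde\pi$ reads $\Gamma\lambda=\mathbb P_Nu\otimes\mathbb P_Nv-\mathbb P_N(\pi_0b)$. By (2.1), $Db=u\otimes Pv+Pu\otimes v-\pi_0b$ and $P(Db)=Pu\otimes Pv$. The constraint is therefore

$$\Gamma\sqrt N\lambda=\xi+N^{-1/2}\,\mathbb G_Nu\otimes\mathbb G_Nv.\tag{A.1}$$

Bounding variances by second moments gives

$$\mathbb E\|\Gamma-I_K\|^2\le\frac{P(\pi_0^2\|b\|^4)}N\le\frac{\bar\pi\zeta^2K}N,\qquad\mathbb E\|\xi\|^2\le9\bar\pi K,$$

as well as $\mathbb E\|\mathbb G_Nu\|^2\le K_1$ and $\mathbb E\|\mathbb G_Nv\|^2\le K_2$. With probability tending to one, the eigenvalues of $\Gamma$ thus lie in $[1/2,2]$. Then (A.1) has a unique solution, and $\sqrt N\|\lambda\|=O_P(\sqrt K)$. Using (A.1) again,

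$$\|\sqrt N\lambda-\xi\|\le\|\Gamma-I_K\|\sqrt N\|\lambda\|+O_P(\sqrt{K/N})=O_P(\zeta K/\sqrt N)=o_P(1).$$

Put $s_i=\lambda^\top b_i$. Then

$$\max_i|s_i|\le\zeta\|\lambda\|=O_P(\zeta\sqrt{K/N})=o_P(1),\qquad\sum_is_i^2\le\frac{N\lambda^\top\Gamma\lambda}{\underline\pi}=O_P(K).$$

We may therefore assume $\max_i|s_i|\le1/2$, so that $\widetilde\pi\in(0,2\bar\pi]^N$.

Let $S=\{(\kappa^\top b_i)_{i\le N}:\kappa\in\mathbb R^K\}$. The feasible set of (3.1) is $(\widetilde\pi+S^\perp)\cap[0,\infty)^N$. Compare $1+\log\widetilde\pi_i$ with $(\lambda_K+\lambda)^\top b_i$, using Assumption 5(ii) and the bound $|\log(1+s)-s|\le s^2$ for $|s|\le1/2$. This gives

$$\operatorname{dist}(1+\log\widetilde\pi,S)\le O(\sqrt NK^{-\alpha})+\max_i|s_i|\Big(\sum_is_i^2\Big)^{1/2}=O_P\Big(\sqrt NK^{-\alpha}+\frac{\zeta K}{\sqrt N}\Big)=o_P(1).$$

Lemma A.1 with $\omega=\widetilde\pi$ completes the proof. ∎

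### A.2 Uniform expansion of weighted averages

We use two standard facts about a polynomial class $\mathcal F$ with constants $(C,V)$.

**(E1)** $\mathbb G_N$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centred Gaussian process. It is also asymptotically equicontinuous: $\sup_{\|f-f'\|_2\le\delta}|\mathbb G_N(f-f')|\to0$ in probability as $N\to\infty$ and then $\delta\to0$. See Ossiander (1987), or van der Vaart and Wellner (1996, Theorem 2.5.6).

**(E2)** $\mathbb E\sup_{f\in\mathcal F}|\mathbb G_Nf|^2$ is bounded by a constant depending only on $(C,V)$. See van der Vaart and Wellner (1996, Theorems 2.14.2 and 2.14.5).

If $\mathcal F$ is polynomial, so are $D\mathcal F$ and $L\mathcal F$. Indeed, $|f|\le r$ implies that $|Df|$ is at most the sum of three conditional expectations of $\pi_0r$, and this sum has norm at most $3\bar\pi\|r\|_2$. This applies to both the envelope and the oscillations.

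**Proposition A.3.** *Let Assumptions 5 and 6(i) hold. For every polynomial class $\mathcal F$,*

$$\sup_{f\in\mathcal F}\Big|\sqrt N\{\mathbb P_N(\widehat\pi f)-P(\pi_0f)\}-\mathbb G_N(Lf)\Big|=o_P(1).$$

*Proof.* Let $c(f)=P(\pi_0bf)$. The coordinates of $b$ are orthonormal in $L_2(\pi_0\,dP)$. Hence $c(f)^\top b$ is the projection of $f$ on their span, and $\|c(f)\|\le\bar\pi^{1/2}\|f\|_2$.

By the definition of $\widetilde\pi$, the expression inside the absolute value equals

$$\sqrt N\,\mathbb P_N\{(\widehat\pi-\widetilde\pi)f\}+(\sqrt N\lambda-\xi)^\top c(f)+\lambda^\top\mathbb G_N(\pi_0bf)+R_N(f),$$

where $R_N(f)=\xi^\top c(f)-\mathbb G_N(Df)$.

The first two terms are bounded in absolute value by $\|\widehat\pi-\widetilde\pi\|(\mathbb P_NF^2)^{1/2}$ and $\bar\pi^{1/2}\|\sqrt N\lambda-\xi\|\,\|F\|_2$. Both bounds are $o_P(1)$ by Lemma A.2.

For the third term, note that multiplying $\mathcal F$ by a function bounded by one preserves the constants $(C,V)$. Applying (E2) to each coordinate of $\pi_0bf/(\bar\pi\zeta)$ gives $\mathbb E\sup_f\|\mathbb G_N(\pi_0bf)\|^2=O(\zeta^2K)$. The third term is therefore $O_P(\zeta K/\sqrt N)=o_P(1)$, uniformly in $f$.

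It remains to treat $R_N$. Fix $f$ and put $\bar f=\mathbb E[f\mid T,X]$. Since $c(f)=c(\bar f)$ and $Df=D\bar f$, we have $R_N(f)=\mathbb G_ND\{c(\bar f)^\top b-\bar f\}$. The norms of $L_2(P)$ and $L_2(\pi_0\,dP)$ are equivalent, so Assumption 6(i) yields

$$\mathbb ER_N(f)^2\le9\bar\pi^2\,\|c(\bar f)^\top b-\bar f\|_2^2\to0.\tag{A.2}$$

We make this uniform by chaining. For a unit vector $e$, the variable $e^\top\xi$ is a sum of $N$ independent centred terms. Each has variance at most $9\bar\pi/N$ and absolute value at most $6\bar\pi\zeta/\sqrt N$, which is below one for large $N$. Since $\exp(x)\le1+x+x^2$ on $[-1,1]$, we get $\mathbb E\exp(e^\top\xi)\le\exp(9\bar\pi)$. By Jensen's inequality, any nonrandom $c_1,\dots,c_n\in\mathbb R^K$ then satisfy

$$\mathbb E\max_{l\le n}|\xi^\top c_l|\le\{9\bar\pi+\log(2n)\}\max_{l\le n}\|c_l\|.\tag{A.3}$$

For each $j\ge1$, split $\mathcal F$ at level $\varepsilon=2^{-j}$ and choose one member of each piece. Let $f^{(j)}$ be the member chosen from the piece containing $f$. As $f$ varies, the differences $f^{(j+1)}-f^{(j)}$ take at most $(C2^{j+1})^{2V}$ values, each of norm at most $2^{1-j}$. Telescoping and applying (A.3) gives

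$$\mathbb E\sup_f|\xi^\top c(f-f^{(\ell)})|\le\sum_{j\ge\ell}\mathbb E\max_f|\xi^\top c(f^{(j+1)}-f^{(j)})|\le C'\sum_{j\ge\ell}j2^{-j},\tag{A.4}$$

with $C'$ independent of $N$ and $\ell$. Finally,

$$\sup_f|R_N(f)|\le\max_f|R_N(f^{(\ell)})|+\sup_f|\xi^\top c(f-f^{(\ell)})|+\sup_f|\mathbb G_ND(f-f^{(\ell)})|.$$

Let $N\to\infty$ and then $\ell\to\infty$. The three terms tend to zero in probability by (A.2), by (A.4), and by (E1) for $D\mathcal F$, respectively. ∎

## Appendix B: Proof of Theorem 1

**Step 1: local expansions.** Let $\mathcal K$ consist of the functions $\mathscr H_t$ and the coordinates of the vectors $w_\theta$. Its members are functions of $T$ bounded by a common constant $B$. Cutting $\Theta$ into $O(\delta^{-p})$ pieces of diameter less than $\delta$ shows, by Assumptions 3 and 6, that $\{m_\theta\}$ and $\mathcal K$ are polynomial.

The class $\mathcal F=\{m_\theta k:\theta\in\Theta,\ k\in\mathcal K\}$ is then polynomial too, with envelope $B\bar m$. To see this, take pieces of the two factors with oscillation bounds $r$ and $r'\le2B$. Their product has oscillation at most $Br+\bar mr'$, and Hölder's inequality gives $\|\bar mr'\|_2\le C\|r'\|_2^{\gamma/(2+\gamma)}$.

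By (2.2) and Assumption 4, uniformly in $k\in\mathcal K$,

$$P(\pi_0m_\theta k)=P\{\pi_0(\mu_\theta-\mu_*)k\}=P(\pi_0k\dot\mu^\top)(\theta-\theta^*)+o(\|\theta-\theta^*\|).\tag{B.1}$$

In particular, $M(\theta)=A(\theta-\theta^*)+o(\|\theta-\theta^*\|)$.

The maps $\theta\mapsto m_\theta w_\theta$ and $\theta\mapsto m_\theta\mathscr H_t$ are continuous in $L_2$, the latter uniformly in $t$. Let $\theta_N=\theta^*+h_N/\sqrt N$ for any random $h_N=O_P(1)$, and put $W_N=\mathbb G_NL(m_*w_*)$. Proposition A.3, equicontinuity on $L\mathcal F$, and (B.1) give

$$\sqrt NM_N(\theta_N)=W_N+Ah_N+o_P(1),\tag{B.2}$$

$$\sqrt N\,\mathbb P_N(\widehat\pi m_{\theta_N}\mathscr H_t)=\mathbb G_NL(m_*\mathscr H_t)+a(t)^\top h_N+o_P(1),\tag{B.3}$$

where (B.3) holds uniformly in $t$.

**Step 2: the estimator.** The function $M$ is continuous on the compact set $\Theta$, vanishes only at $\theta^*$, and has an injective derivative there. Hence $\|M(\theta)\|\ge c\|\theta-\theta^*\|$ on $\Theta$ for some $c>0$. Proposition A.3 and (E2) give $\sup_\Theta\|M_N-M\|=O_P(N^{-1/2})$. By Assumption 2(ii),

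$$c\|\widehat\theta-\theta^*\|\le\|M(\widehat\theta)\|\le\|M_N(\theta^*)\|+O_P(N^{-1/2})=O_P(N^{-1/2}).$$

Thus $\widehat h=\sqrt N(\widehat\theta-\theta^*)$ is $O_P(1)$. So is $h^\circ=-(A^\top A)^{-1}A^\top W_N$. With probability tending to one, $\theta^*+h^\circ/\sqrt N$ is a competitor in Assumption 2(ii), and (B.2) gives

$$\|W_N+A\widehat h\|\le\|W_N+Ah^\circ\|+o_P(1).$$

Since $W_N+Ah^\circ$ is $O_P(1)$ and orthogonal to the range of $A$,

$$\|A(\widehat h-h^\circ)\|^2=\|W_N+A\widehat h\|^2-\|W_N+Ah^\circ\|^2\le o_P(1).$$

Therefore $\widehat h=h^\circ+o_P(1)$.

**Step 3: part (i).** Take $h_N=\widehat h$ in (B.3). Since $a(t)$ is bounded,

$$\widehat J_N(t)=\mathbb G_N\big\{L(m_*\mathscr H_t)-a(t)^\top(A^\top A)^{-1}A^\top L(m_*w_*)\big\}+o_P(1)\tag{B.4}$$

uniformly in $t$. For $k\in\mathcal K$, (2.2) gives $\mathbb E[\pi_0m_*k\mid T]=0$, so

$$L(m_*k)=\pi_0m_*k-\pi_0\mu_*k+\mathbb E[\pi_0m_*k\mid X],\qquad PL(m_*k)=0.$$

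The function in braces in (B.4) is therefore $\eta(Z;t)$, and it has mean zero. This proves (i).

**Step 4: parts (ii)–(iv).** The leading term of (B.4) is the image of $\mathbb G_N$ under a bounded linear map from $\ell^\infty(L\mathcal F)$ to $\ell^\infty(\mathcal T)$. By (E1), $\widehat J_N$ converges weakly in $\ell^\infty(\mathcal T)$ to a tight centred Gaussian process $J_\infty$ with covariance $\Sigma$.

The paths of $\widehat J_N$ lie in the closed subspace of bounded Borel functions, and hence so do those of $J_\infty$. On this subspace, the inclusion into $L_2(F_T)$ and the supremum norm are continuous. The continuous mapping theorem gives (ii) and (iv).

For (iii), let $\widehat F_T$ be the empirical distribution of $T_1,\dots,T_N$, and fix $\varepsilon>0$. By tightness and the portmanteau theorem, there are bounded Borel functions $\chi_1,\dots,\chi_n$ such that, for large $N$, the path $\widehat J_N$ is uniformly within $\varepsilon$ of one of them with probability at least $1-\varepsilon$. On that event,

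$$\Big|\widehat{CM}_N^{1/2}-\|\widehat J_N\|_{L_2(F_T)}\Big|\le2\varepsilon+\max_{l\le n}\Big|\|\chi_l\|_{L_2(\widehat F_T)}-\|\chi_l\|_{L_2(F_T)}\Big|.$$

The maximum tends to zero by the law of large numbers. Hence $\widehat{CM}_N^{1/2}=\|\widehat J_N\|_{L_2(F_T)}+o_P(1)$, and (iii) follows from (ii). ∎
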